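# Between Faulty and Malicious: Identifying Uncorrelated Coalitions in Linear Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear consensus network must be $(2k+1)$-connected to identify $k$ malicious agents, and $(k+1)$-connected to identify $k$ faulty ones. The second bound, however, compares the faulty agents with impostors that are free to collude. We ask how much connectivity is needed when collusion is limited in every competing explanation of the measurements. The misbehaving agents form at most $m$ unknown coalitions of at most $c$ members. Their additive inputs are persistently exciting, have arbitrary spectra, and are uncorrelated across coalitions. For $m=2$, for $m\ge 8$, and for $c=1$, we prove that every $\kappa$-connected graph with generic consensus weights lets each agent asymptotically identify the misbehaving set if and only if
$$\kappa(\kappa+1)\ge 2mc(c+1).$$
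Thus $k$ uncorrelated faulty agents require connectivity about $2\sqrt k$, whereas $k+1$ is the threshold for two coalitions of size $k/2$. For one coalition the threshold is $2c$. In the remaining cases the inequality is necessary, and it is sufficient when also $\kappa\ge 4c$. Finally, if the coalitions are independent and the law of the measurements is known, then in a generic $2c$-connected network only agents with Gaussian inputs can hide, whatever the number of coalitions.

## I. Introduction

Linear consensus iterations let a group of agents agree on a value by repeatedly averaging with their neighbors [1]. A single agent that departs from the protocol can move the outcome anywhere. Each agent should therefore be able to tell, from the states of its neighbors alone, which agents are misbehaving.

The classical limits on this ability are linear in the number of misbehaving agents. Byzantine agreement against $k$ processors requires connectivity $2k+1$ [2], [3], and the same number governs linear iterations with generic weights [4], [5]. Pasqualetti, Bicchi, and Bullo [5] contrast such *malicious* agents with *faulty*, or non-colluding, agents, for which they obtain the bound $k+1$. Later criteria based on invariant zeros [6], security indices [7], and gammoids [8] also allow arbitrary competing inputs, and they also need a number of measurements proportional to $k$.

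The bound $k+1$ is necessary because a vertex cut of size $k$ can imitate whatever happens behind it. To do so, the agents of the cut inject mixtures of the same signals. In other words, the alternative that defeats non-colluding agents is a colluding one. This suggests a question that we have not seen asked: *how does the required connectivity depend on the amount of collusion?* We measure collusion by the correlation of the inputs. The misbehaving agents may form $m$ mutually uncorrelated coalitions of size $c$, and the observer knows neither the coalitions nor their spectra.

The closest ideas come from other fields. Covariance data can locate quadratically more uncorrelated sources than sensors [9], [10], and sparse covariance matrices can be recovered from small random sketches [11]. Carlini, Catalisano, and Geramita [12] determine the conditions that generic subspaces impose on quadrics, and such questions are dual to matrix completion and rigidity problems [13], [14]. Our problem differs in three respects. First, the mixing matrix cannot be chosen freely, because it is the transfer matrix of a stochastic matrix with a prescribed graph. Second, the coalitions of two explanations may overlap in any pattern, so their subspaces are not generic in the sense of [12]. Third, an ambiguity must be realized by positive semidefinite covariances and by actual trajectories.

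Our main result concerns the least connectivity $\kappa^*(m,c)$ that guarantees generic identification of persistently exciting coalitions on every graph. Let
$$q(m,c)=\min\{\kappa\in\mathbb N:\ \kappa(\kappa+1)\ge 2mc(c+1)\}.$$
We prove that $\kappa^*(1,c)=2c$, and that $\kappa^*=q$ if $m=2$, $m\ge8$, or $c=1$. For $3\le m\le7$ and $c\ge2$ we prove only that $q\le\kappa^*\le\max\{q,4c\}$. For $k=100$ misbehaving agents the thresholds are as follows.

| coalitions × size | 1×100 | 2×50 | 10×10 | 20×5 | 50×2 | 100×1 |
|---|---|---|---|---|---|---|
| connectivity | 200 | 101 | 47 | 35 | 24 | 20 |

We also show that, in a large network, an agent with $d$ neighbors cannot identify $d^2$ uncorrelated faults under any choice of topology and weights. For independent coalitions in a generic $2c$-connected network, Gaussian inputs are the only obstruction to identification in law.

Section II collects the tools, and Section III describes the model. Section IV solves a static problem about covariance matrices, which Section V transfers to consensus networks. Section VI treats independent coalitions. Sections VII, VIII, and IX contain an algorithm, an example, and our conclusions.

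## II. Notation and preliminary facts

Let $G=(V,E)$ be a strongly connected digraph on $V=\{1,\dots,n\}$ with a loop at every vertex. It is *$\kappa$-connected* if $n>\kappa$ and it stays strongly connected after the removal of fewer than $\kappa$ vertices. In that case, for $|N|\ge\kappa$ and $i\notin N$, Menger's theorem gives $\kappa$ paths from $i$ to $N$ that share only $i$ and meet $N$ only at their ends.

A *consensus matrix* on $G$ is a row stochastic matrix $A$ with $A_{li}>0$ exactly when $(i,l)\in E$. A property is *generic* if it holds for all consensus matrices on $G$ outside a proper algebraic subset. We write $e_i$ for the $i$-th canonical vector, and $\mathbb C^S$ for the vectors supported on $S$.

A real vector signal $u$, with $u(t)=0$ for $t<0$, *has a spectrum* if the limits
$$R_u(\tau)=\lim_{T\to\infty}\frac1T\sum_{t<T}u(t+\tau)u(t)^{\mathsf T},\qquad \tau\in\mathbb Z,$$
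exist. Then $R_u(\tau)=\int z^\tau d\mu_u(z)$ for a unique positive semidefinite matrix measure $\mu_u$ on the unit circle. If $u$ drives a Schur stable system with transfer matrix $F$, then, from any initial state, the output has spectrum $F\,d\mu_u\,F^*$ [15], [16]. The component $u_i$ is *persistently exciting* if the scalar measure $(\mu_u)_{ii}$ has infinite support. Almost every path of a centered stationary Gaussian process with a spectral density has that density as its spectrum.

Dimensions of algebraic and constructible sets are taken over $\mathbb C$ [17]. Consider a nondegenerate symmetric ($\epsilon=1$) or skew-symmetric ($\epsilon=-1$) form on $\mathbb C^\rho$. Its totally isotropic subspaces of dimension $d$ exist only for $d\le\rho/2$, and they form a variety of dimension
$$d(\rho-d)-d(d+\epsilon)/2. \tag{1}$$
We also use the fact that a Zariski dense semialgebraic subset of a real vector space has an interior point.

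## III. Linear consensus in the presence of coalitions

As in [5], misbehavior is an unknown additive input:
$$x(t+1)=Ax(t)+u(t),\qquad y(t)=Cx(t). \tag{2}$$
Here $j$ is the observing agent, and $C$ selects the coordinates in $N_j=\{i:(i,j)\in E\}$. The observer knows $A$. The misbehaving set is $K(u)=\{i:u_i\not\equiv0\}$.

**Definition 1 (Coalition structure).** An *$(m,c)$-structure* is a family $\mathcal P$ of at most $m$ disjoint subsets of $V$, each with at most $c$ elements. Its union is $K(\mathcal P)$. A matrix *conforms* to $\mathcal P$ if it is supported on $\bigcup_{S\in\mathcal P}S\times S$.

**Definition 2 (Coalition input).** A signal $u$ with a spectrum is an *$(m,c)$-input* if each $u_i$, $i\in K(u)$, is persistently exciting, and if all the matrices $R_u(\tau)$ conform to one $(m,c)$-structure with union $K(u)$.

**Definition 3 (Identifiability).** The matrix $A$ is *$(m,c)$-identifiable from $j$* if any two $(m,c)$-inputs that produce the same sequence $y$, from some pair of initial states, have the same misbehaving set.

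**Remark 1 (Scope of the model).** Definition 3 is the notion of identifiability of [5], restricted to $(m,c)$-inputs. No probabilistic assumption is made. The coalitions may know $A$ and may even choose their spectra together, provided that their signals are uncorrelated. Agents that feed the network state back into their inputs usually become correlated, and must then be counted as one coalition. $\square$

We process the measurements with the detection filter of [5]. Let $\hat A=A(I-C^{\mathsf T}C)$ be the matrix $A$ with the columns in $N_j$ set to zero, and let
$$\hat x(t+1)=\hat A\hat x(t)+AC^{\mathsf T}y(t),\quad \hat x(0)=0,\qquad r=y-C\hat x. \tag{3}$$

**Lemma III.1 (Residual).** *The sequences $y$ and $r$ determine each other. The residual $r$ is the output of a Schur stable system with input $u$ and transfer matrix $F(z)=C(zI-\hat A)^{-1}$.*

*Proof.* The first claim holds because $\hat x(t)$ depends only on past values of $y$. The error $\tilde x=x-\hat x$ satisfies $\tilde x(t+1)=\hat A\tilde x(t)+u(t)$ and $r=C\tilde x$. Since $0\le\hat A\le A$, $\hat A\ne A$, and $A$ is irreducible, the spectral radius of $\hat A$ is less than one. ∎

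## IV. Separation of coalitions by covariance matrices

Fix two $(m,c)$-structures $\mathcal P,\mathcal P'$ with unions $K,K'$. Let $\mathcal L$ be the space of complex $n\times n$ matrices supported on $\bigcup_{S\in\mathcal P\cup\mathcal P'}S\times S$.

**Definition 4 (Separating matrix).** A matrix $H\in\mathbb C^{\kappa\times n}$ *separates* $\mathcal P$ and $\mathcal P'$ if the following holds. Whenever Hermitian positive semidefinite matrices $\Phi,\Phi'$ conform to $\mathcal P,\mathcal P'$ respectively and $H\Phi H^*=H\Phi'H^*$, we have $\Phi_{ii}=\Phi'_{ii}=0$ for all $i\notin K\cap K'$.

The first lemma is a dimension count stratified by rank. A count of this kind is applied to quadrics in [12]. We apply it to linear relations instead, which allows the coalitions to overlap.

**Lemma IV.1 (Three or more coalitions).** *Let $m\ge3$ and $\kappa\ge q(m,c)$, and assume that $\kappa\ge4c$ or $c=1$. Then, for some $H\in\mathbb C^{\kappa\times n}$, the map $\Omega\mapsto H\Omega H^{\mathsf T}$ is injective on $\mathcal L$.*

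*Proof.* We first record two inequalities. Since $m\ge3$, we have $3\le q\le mc$, and hence $q(q-3)/2\ge mc(c+1)-2mc$. Also, $\kappa\ge c$ gives $\kappa/(\kappa+1)\ge c/(c+1)$. Therefore
$$\kappa(\kappa-3)/2\ge mc(c-1),\qquad \kappa^2\ge2mc^2. \tag{4}$$

The map preserves symmetric and skew-symmetric parts, so we treat them separately. Fix $\epsilon=\pm1$ and $\rho\ge1$. Let $\mathcal L_{\epsilon,\rho}$ be the set of $\Omega\in\mathcal L$ of rank $\rho$ with $\Omega^{\mathsf T}=\epsilon\Omega$, and put
$$s=\min\{\kappa,\rho/2\},\qquad \gamma=s\kappa-s(s-\epsilon)/2 .$$
We prove two claims:

1. For each $\Omega\in\mathcal L_{\epsilon,\rho}$, the set $\{H:H\Omega H^{\mathsf T}=0\}$ has codimension at least $\gamma$.
2. $\dim\mathcal L_{\epsilon,\rho}\le\gamma$.

Together they show that the pairs $(H,\Omega)$ with $\Omega\in\mathcal L_{\epsilon,\rho}$ and $H\Omega H^{\mathsf T}=0$ form a set of dimension at most $\kappa n$. Because $\Omega$ can be rescaled, the matrices $H$ that occur form a set of dimension less than $\kappa n$. There are finitely many pairs $(\epsilon,\rho)$, so the lemma follows.

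*Claim 1.* The equation says that the rows of $H$ span, in $\mathbb C^n/\operatorname{Ker}\Omega$, a totally isotropic subspace of some dimension $d\le s$. By (1), the matrices with a given $d$ have codimension at least $(\kappa-d)(\rho-d)+d(d+\epsilon)/2$. Since $\rho\ge2s$, this number is at least
$$(\kappa-d)(2s-d)+\frac{d(d+\epsilon)}2=\gamma+(s-d)\Big(\kappa-s+\frac{3(s-d)-\epsilon}{2}\Big).$$
The last term is nonnegative, because $s-d$ is zero or at least $1/2$.

*Claim 2.* If $\rho\ge2\kappa$, then $\gamma=\kappa(\kappa+\epsilon)/2\ge mc(c+\epsilon)$. This is at least the number of free entries of $\Omega$.

Let now $\rho=2s<2\kappa$. Each $\Omega\in\mathcal L_{\epsilon,\rho}$ has a nonsingular principal submatrix $\Omega_{BB}$ with $|B|=\rho$. Then $\Omega=\Omega_{VB}\Omega_{BB}^{-1}\Omega_{BV}$ is determined by its rows in $B$, and it suffices to count the free entries in these rows. There are at most $2s$ diagonal ones, and none if $\epsilon=-1$. A coalition that meets $B$ in $b$ agents contributes at most
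$$g(b)=b(c-\tfrac12)-\tfrac12b^2$$
off-diagonal ones. So, for either sign, it is enough to show that the off-diagonal total is at most
$$\psi(s)=s\kappa-s(s+3)/2 .$$

Add empty coalitions until there are $2m$. Each agent lies in at most two coalitions, so the numbers $b$ sum to at most $4s$. Moreover, $g(c)=g(c-1)$, and $g$ is concave and increasing on $[0,c-1]$. The off-diagonal total is therefore at most
$$2m\,g\big(\min\{2s/m,\ c-1\}\big). \tag{5}$$
Put $s_0=m(c-1)/2$, and regard $s$ as a real variable in $[0,\kappa]$. If $0<s\le s_0$, then $c>1$, so $\kappa\ge4c$, and
$$\psi(s)-2m\,g(2s/m)=s\Big[\kappa-4c+\tfrac12+\big(\tfrac4m-\tfrac12\big)s\Big].$$
The bracket is affine in $s$ and positive at $s=0$. It is also positive at $s=\kappa$, because (4) gives
$$\kappa\big(\tfrac12+\tfrac4m\big)\ge c\sqrt{2m}\cdot2\sqrt{2/m}=4c .$$
If $s_0\le s\le\kappa$, then (5) equals the constant $mc(c-1)$. The concave function $\psi$ is at least this constant at $s_0$, by the previous case or trivially if $s_0=0$. The same holds at $\kappa$ by (4), and hence on the whole interval. ∎

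For two coalitions this count is too weak, and we use positivity instead.

**Lemma IV.2 (Two coalitions).** *Let $m=2$ and $\kappa\ge2c+1$. Every $H$ outside a proper algebraic subset of $\mathbb C^{\kappa\times n}$ separates $\mathcal P$ and $\mathcal P'$.*

*Proof.* We may assume that $H$ is injective on $\mathbb C^K$ and on $\mathbb C^{K'}$. Suppose that $H\Phi H^*=H\Phi'H^*$ and, say, $\Phi_{ii}\ne0$ for some $i\in K\setminus K'$. Add one to the diagonal entries of both matrices in $K\cap K'$. Their images $\mathcal R,\mathcal R'$ now contain $\mathbb C^{K\cap K'}$. Let $M=H\Phi H^*=H\Phi'H^*$.

Give $\mathcal R$, $\mathcal R'$, and $\operatorname{Im}M$ the inner products defined by the pseudoinverses of $\Phi$, $\Phi'$, and $M$. If $\Phi=\Xi\Xi^*$ with $\Xi$ of full column rank, then the columns of $\Xi$ and of $H\Xi$ are orthonormal bases of $\mathcal R$ and of $\operatorname{Im}M$. Thus $H$ maps $\mathcal R$, and likewise $\mathcal R'$, isometrically onto $\operatorname{Im}M$. We obtain an isometry $\theta:\mathcal R\to\mathcal R'$ with $H\theta a=Ha$, and $\theta$ fixes $\mathbb C^{K\cap K'}$ pointwise.

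Let $\mathcal X,\mathcal X'$ be the orthogonal complements of $\mathbb C^{K\cap K'}$ in $\mathcal R,\mathcal R'$. Then $\theta\mathcal X=\mathcal X'$, and $t=\dim\mathcal X\ge1$. The two coalitions of $\mathcal P$ split $\mathcal R$ orthogonally, and they also split $\mathbb C^{K\cap K'}$. Hence $\mathcal X=\mathcal X_1\oplus\mathcal X_2$, with each summand supported on one coalition. Similarly, $\mathcal X'=\mathcal X_1'\oplus\mathcal X_2'$. A vector with $\theta a=a$ is supported on $K\cap K'$, so $(I-\theta)\mathcal X$ is a $t$-dimensional subspace of $\operatorname{Ker}H$.

Consider, independently of $H$, all $t$-dimensional subspaces of the form $(I-\theta)\mathcal X$, where $\mathcal X,\mathcal X'$ split as above and $\theta:\mathcal X\to\mathcal X'$ is linear. If the four summands have dimensions $t_1+t_2=t_3+t_4=t$, these subspaces form a family of dimension at most
$$\sum_{a=1}^4t_a(c-t_a)+t^2\le2ct .$$
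The Zariski closure of this family in the Grassmannian is projective. The matrices $H$ that annihilate one of its members therefore form an algebraic set, of dimension at most $2ct+\kappa(n-t)<\kappa n$. There are finitely many choices of $t_1,\dots,t_4$. ∎

**Theorem IV.1 (Separation).** *Assume one of the following:*

- *(a) $m=1$ and $\kappa\ge2c$;*
- *(b) $m=2$ and $\kappa\ge2c+1$;*
- *(c) $m\ge3$, $\kappa\ge q(m,c)$, and either $\kappa\ge4c$ or $c=1$.*

*There is a polynomial $p$ in two $\kappa\times n$ matrices such that $p(H,H)\not\equiv0$, and $H$ separates $\mathcal P$ and $\mathcal P'$ whenever $p(H,\bar H)\ne0$.*

*Proof.* In case (a), take a maximal minor of the columns of $H$ in $K\cup K'$. In case (b), take a nonzero polynomial in $H$ that vanishes on the exceptional set of Lemma IV.2. In case (c), Lemma IV.1 provides a maximal minor of the map $\Omega\mapsto H\Omega\tilde H^{\mathsf T}$ on $\mathcal L$ that does not vanish identically for $\tilde H=H$. If this minor is nonzero at $(H,\bar H)$, then $H(\Phi-\Phi')H^*=0$ forces $\Phi=\Phi'$. ∎

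Below the threshold, counting dimensions gives a linear relation among the covariances. The next lemma shows that, on an open set of real matrices, a relation with the required signs exists.

**Lemma IV.3 (Robust ambiguity).** *Let $\kappa<\max\{2c,q(m,c)\}$. There is a nonempty open set of real matrices $H=[H_1\cdots H_{2m}]$, with blocks of size $\kappa\times c$, each of which satisfies*
$$\sum_{\alpha\le m}H_\alpha X_\alpha X_\alpha^{\mathsf T}H_\alpha^{\mathsf T}=\sum_{\alpha>m}H_\alpha X_\alpha X_\alpha^{\mathsf T}H_\alpha^{\mathsf T} \tag{6}$$
*for some real matrices $X_\alpha$ of a common size $c\times\rho$, not all zero.*

*Proof.* If $\kappa<2c$, use a null vector of $[H_1\ H_{m+1}]$. Otherwise $\kappa(\kappa+1)<2mc(c+1)$. For every complex $H$, the tuples of symmetric matrices with $\sum_\alpha H_\alpha\Omega_\alpha H_\alpha^{\mathsf T}=0$ then form a nonzero vector space.

The largest rank of $\Omega_\alpha$ in this space is a constructible function of $H$, so it is constant on a nonempty Zariski open set. Permuting the blocks shows that this constant is the same number $\rho\ge1$ for all $\alpha$. A general element of the space attains all these ranks at once. Over $\mathbb C$ we can write it as $\Omega_\alpha=X_\alpha X_\alpha^{\mathsf T}$ for $\alpha\le m$ and $\Omega_\alpha=-X_\alpha X_\alpha^{\mathsf T}$ for $\alpha>m$, with $X_\alpha\in\mathbb C^{c\times\rho}$ of rank $\rho$.

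Complete $X_\alpha$ to an invertible matrix $\Gamma_\alpha^{-1}$. Then
$$H_\alpha=[U_\alpha\ \ Z_\alpha]\,\Gamma_\alpha,\qquad U_\alpha=H_\alpha X_\alpha .$$
The rows of $U=[U_1\cdots U_{2m}]$ span a totally isotropic subspace for $\Lambda=\operatorname{diag}(I_{m\rho},-I_{m\rho})$. By Witt's extension theorem, $U=[Y\ \ Y]\,\Theta$ for some $Y$ and some $\Theta$ with $\Theta\Lambda\Theta^{\mathsf T}=\Lambda$. Hence the polynomial map $(Y,\Theta,Z,\Gamma)\mapsto H$ has Zariski dense image.

Real points are Zariski dense in the domain of this map. For the factor $\Theta$, this holds because the real Lie algebra spans the complex one and both components of the group contain real points. The image of the real points is thus Zariski dense and semialgebraic, so it has an interior point. For real parameters, the first $\rho$ columns of the matrices $\Gamma_\alpha^{-1}$ satisfy (6). ∎

## V. Generic identification of coalitions

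Connectivity is known to put the columns of a generic transfer matrix in general *linear* position; compare [8] and the rubber band embeddings of [18]. We need them to avoid every polynomial relation.

**Lemma V.1 (Transfer matrices and connectivity).** *Let $G$ be $\kappa$-connected, let $j\in V$, and let $f$ be a nonzero polynomial on $\mathbb C^{\kappa\times n}$. There are a real matrix $P$ and a positive diagonal matrix $D$ such that $f(PF(1)D)\ne0$ for a generic consensus matrix on $G$.*

*Proof.* Write $N=N_j$, and note that $|N|\ge\kappa$. Let $B$ range over the real matrices with $B_{li}=0$ unless $i\notin N$ and $(i,l)\in E$. For a real $\kappa\times|N|$ matrix $P_0$ with columns $p_i$, $i\in N$, put $H(P_0,B)=P_0C(I-B)^{-1}$. When $I-B$ is invertible, the columns of this matrix are the unique solution of
$$h_i=p_i\quad(i\in N),\qquad h_i=\sum_lB_{li}h_l\quad(i\notin N). \tag{7}$$

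Fix $i\notin N$, and take $\kappa$ paths from $i$ to $N$ as in Section II. Give weight one to all edges of these paths except the first ones, and weight zero to every other edge. Then $B$ is nilpotent, and the second vertex of each path carries the vector $p_l$ of its endpoint $l$. For a suitable $P_0$ these vectors form a basis. The corresponding determinant is thus a nonzero rational function of $(P_0,B)$.

Choose $(P_0,B)$ at which these determinants are nonzero for all $i\notin N$ at once. Let $H'$ be any real matrix close to $H(P_0,B)$. For each $i\notin N$, we can make (7) hold for $H'$ by slightly changing $\kappa$ entries in column $i$ of $B$. For $i\in N$, we change $p_i$. The image of $H(\cdot,\cdot)$ therefore contains an open set, and $f(H(P_0,B))\not\equiv0$.

Now choose $(P_0,B)$ with $f(H(P_0,B))\ne0$, with all free entries of $B$ positive, and with $B$ Schur stable. It remains to enforce stochasticity, for which we use a Perron scaling as in [5]. Complete $B$ to $A_\lambda$ by giving weight $\lambda$ to every edge $(i,l)$ with $i\in N$. The spectral radius of $A_\lambda$ is less than one at $\lambda=0$, and it is at least $\lambda$ because of the loops. So it equals one for some $\lambda>0$. Let $\Delta$ be the diagonal matrix of a positive right Perron vector of this $A_\lambda$. Then $A=\Delta^{-1}A_\lambda\Delta$ is a consensus matrix on $G$, with $\hat A=\Delta^{-1}B\Delta$ and
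$$H(P_0,B)=(P_0\Delta_{NN})\,F(1)\,\Delta^{-1}.$$
Fix $P=P_0\Delta_{NN}$ and $D=\Delta^{-1}$. The function $A\mapsto f(PF(1)D)$ is rational and nonzero at one consensus matrix, so it is generically nonzero. ∎

**Theorem V.1 (Generic identification).** *Let $G$ be $\kappa$-connected, and assume (a), (b), or (c) of Theorem IV.1. Then a generic consensus matrix on $G$ is $(m,c)$-identifiable from every agent. The misbehaving set is already determined by the spectrum of the residual.*

*Proof.* There are finitely many triples $(j,\mathcal P,\mathcal P')$, so we may fix one. Take $p$ from Theorem IV.1, apply Lemma V.1 to $f(H)=p(H,H)$, and put $H(z)=PF(z)D$. Generically, the rational function $p(H(z),H(1/z))$ is nonzero at $z=1$. Its zeros on the unit circle thus form a finite set $\mathcal Z$. On the circle we have $H(1/z)=\overline{H(z)}$, so $H(z)$ separates $\mathcal P$ and $\mathcal P'$ for $z\notin\mathcal Z$.

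Let $u,u'$ be $(m,c)$-inputs with structures $\mathcal P,\mathcal P'$ whose residuals have the same spectrum. By Lemma III.1, this includes the case of equal measurements. Let $\Phi,\Phi'$ be the densities of $\mu_u,\mu_{u'}$ with respect to $\nu=\operatorname{tr}\mu_u+\operatorname{tr}\mu_{u'}$. For $\nu$-almost every $z$ they are positive semidefinite, they conform to $\mathcal P,\mathcal P'$, and $F\Phi F^*=F\Phi'F^*$.

Apply separation to $D^{-1}\Phi D^{-1}$ and $D^{-1}\Phi'D^{-1}$. For $i\in K\setminus K'$, we find that $(\mu_u)_{ii}$ is supported on $\mathcal Z$, which contradicts persistent excitation. Hence $K\subseteq K'$, and by symmetry $K=K'$. ∎

The proof ignores finitely many frequencies. It therefore remains valid if different coalitions are correlated at finitely many frequencies, for instance through constant biases.

**Theorem V.2 (Identification bound).** *Let $1\le\kappa<\max\{2c,q(m,c)\}$. There are a $\kappa$-connected graph, an agent $j$, and a nonempty open set of consensus matrices that are not $(m,c)$-identifiable from $j$.*

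*Proof.* Take $\kappa$ hubs and $2mc+1$ leaves, join every hub to every leaf in both directions, and add loops. Since $\kappa<2mc$, this graph is $\kappa$-connected. Let $j$ be a leaf, and divide the other leaves into groups $S_1,\dots,S_{2m}$ of size $c$. Let $H=[H_1\cdots H_{2m}]$ be the block of $A$ containing the weights that the hubs give to these groups.

The property in Lemma IV.3 is preserved by invertible row operations and by nonzero column scalings. Start from a matrix in that open set with no zero in its first row. Make this row positive by column scalings, add large multiples of it to the other rows, and scale the result down. We obtain an interior point with small positive entries. Thus (6) is solvable on a nonempty open set of consensus matrices.

For such a matrix, put $U=[H_\alpha X_\alpha]_{\alpha\le m}$ and $U'=[H_\alpha X_\alpha]_{\alpha>m}$. By (6), $U=U'O$ for an orthogonal matrix $O$. Let $w(0)=0$, let $w(1),w(2),\dots$ be independent standard Gaussian vectors in $\mathbb R^{m\rho}$, and let $w'=Ow$. Split $w$ and $w'$ into $m$ blocks each. For $\alpha\le m$, define $\xi=X_\alpha w_\alpha$ on $S_\alpha$ and $\xi'=X_{m+\alpha}w'_\alpha$ on $S_{m+\alpha}$, and let both signals be zero elsewhere. Set
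$$u_i(t)=\xi_i(t+1)-A_{ii}\xi_i(t),\qquad u'_i(t)=\xi'_i(t+1)-A_{ii}\xi'_i(t).$$
In each of $u$ and $u'$ the coalitions are independent. Almost surely both are $(m,c)$-inputs, and their misbehaving sets are disjoint and not both empty.

The signal $\xi-\xi'$ is a trajectory of (2) with input $u-u'$. At the leaves this holds by construction, and at the hubs it reads $Uw-U'w'=0$. This trajectory vanishes at the hubs and at $j$. Hence $u$ and $u'$ give the same measurements from the same initial state. ∎

Let $\kappa^*(m,c)$ be the least $\kappa$ such that, on every $\kappa$-connected graph, a generic consensus matrix is $(m,c)$-identifiable from every agent.

**Theorem V.3 (Connectivity threshold).** *We have $\kappa^*(1,c)=2c$. For $m\ge2$,*
$$q(m,c)\le\kappa^*(m,c)\le\max\{q(m,c),4c\},$$
*and $\kappa^*(m,c)=q(m,c)$ if $m=2$, $m\ge8$, or $c=1$.*

*Proof.* Combine Theorems V.1 and V.2. Note that $q(1,c)\le2c$, that $q(2,c)=2c+1$, and that $q(m,c)\ge4c$ for $m\ge8$ by (4). ∎

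With $k=mc$ agents, one coalition needs connectivity $2k$. This is one less than the malicious bound, because persistently exciting inputs cannot hide in finitely many zero modes. Two coalitions need $k+1$, which is the faulty bound of [5]. Without any collusion, connectivity $\kappa$ guarantees the identification of exactly $\lfloor\kappa(\kappa+1)/4\rfloor$ agents.

Theorem V.2 uses a particular graph. For $c=1$, a quadratic limit in terms of the degree holds on every sufficiently large graph.

**Theorem V.4 (Degree bound).** *Let $A$ be any consensus matrix, let $j$ have $d\ge1$ neighbors other than itself, and let $n\ge d^2+2$. Then $A$ is not $(d^2,1)$-identifiable from $j$.*

*Proof.* Row $j$ of $\hat A$ is zero, so the columns $f_i=Fe_i$, $i\ne j$, vanish in the coordinate $j$ and can be regarded as vectors in $\mathbb C^d$. By strong connectivity, $f_i(1)\neq0$. Hermitian $d\times d$ matrices have $d^2$ real coordinates. Any $d^2+1$ agents other than $j$ therefore satisfy a nontrivial relation $\sum_ig_if_if_i^*=0$ on the unit circle, whose coefficients $g_i$ are real trigonometric polynomials.

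Choose an arc in the upper half circle on which no $f_i$ vanishes and each $g_i$ is positive, negative, or identically zero. Both signs occur, so each occurs at most $d^2$ times. Let $u$ have independent centered stationary Gaussian components, with spectral densities $\max\{g_i,0\}$ on this arc, mirrored on the conjugate arc, and zero elsewhere. Define $u'$ likewise from $-g_i$.

The two stationary residuals are Gaussian with the same spectrum, so $u$ and $u'$ can be coupled to make them equal almost surely. Start each network from its stationary error state, $x(0)=\tilde x(0)$. By Lemma III.1 the measurements coincide, while the misbehaving sets differ. ∎

## VI. Identification of independent coalitions

The coalitions in Theorem V.2 are independent, so replacing uncorrelatedness by independence does not lower that bound. They are also Gaussian, and we now show that this is essential. We adapt the finite difference argument behind the Darmois–Skitovich theorem, and use two classical facts [19]. A continuous function whose differences of a fixed order vanish near zero is a polynomial near zero (Fréchet). A characteristic function that is the exponential of a polynomial near zero is Gaussian, possibly degenerate (Marcinkiewicz).

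**Theorem VI.1 (Only Gaussian agents can hide).** *For a generic consensus matrix on a $2c$-connected graph, the following holds for every $j$ and every $m$. Let $u,u'$ be random inputs that vanish outside the unions of $(m,c)$-structures $\mathcal P,\mathcal P'$, and let the coalitions within each input be mutually independent. Suppose that the measurements, from some deterministic initial states, have the same law. Then $u_i$ is a possibly degenerate Gaussian process for every $i\in K(\mathcal P)\setminus K(\mathcal P')$.*

*Proof.* Apply Lemma V.1, with $\kappa=2c$, to the product of all maximal minors. Generically, any $2c$ columns of $F(z)$ are then independent over $\mathbb R(z)$.

For a rational row vector $\ell$ and a signal $v$, let $\langle\ell,v\rangle$ be the constant term of $\ell(z)\sum_tv(t)z^{-t}$, expanded in powers of $1/z$. This is a finite linear combination of samples of $v$. By Lemma III.1, $\langle\ell,r\rangle$ and $\langle\ell F,u\rangle$ differ by a deterministic constant.

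Let $i\in S_0\in\mathcal P$. List the other coalitions of $\mathcal P$ and all those of $\mathcal P'$ as $S_1,\dots,S_M$, adding an empty one if the list is empty. None of them contains $i$. Fix a real polynomial $h$. For each $\alpha\ge1$, choose $\ell_\alpha$ with
$$\ell_\alpha Fe_i=h,\qquad \ell_\alpha Fe_l=0\quad\text{for }l\in(S_0\cup S_\alpha)\setminus\{i\}.$$
Equate the joint characteristic functions of $\langle\ell_1,r\rangle,\dots,\langle\ell_M,r\rangle$ under the two inputs, and take logarithms near $\theta=0$. By independence,
$$\chi(\theta_1+\dots+\theta_M)=\sum_{\alpha=1}^M\chi_\alpha(\theta)+\lambda(\theta).$$
Here $\chi$ is the logarithm of the characteristic function of $\langle h,u_i\rangle$, the function $\chi_\alpha$ does not depend on $\theta_\alpha$, and $\lambda$ is linear.

Take one difference in every variable and a second one in $\theta_1$, all with the same small step. The right side vanishes, so the differences of $\chi$ of order $M+1$ vanish near zero. Hence $\langle h,u_i\rangle$ is Gaussian. Every finite linear combination of samples of $u_i$ has this form. ∎

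In particular, a generic $2$-connected network identifies, in law, any number of independent non-Gaussian faults.

## VII. An identification algorithm

Assume case (c) of Theorem IV.1, and let $A$ be generic as in Theorem V.1. For each pair $(\mathcal P,\mathcal P')$, the map $\Omega\mapsto F(z)\Omega F(1/z)^{\mathsf T}$ on $\mathcal L$ has a rational left inverse. Multiply it by the squared modulus of a common denominator. This gives a nonzero trigonometric polynomial $\beta\ge0$ and matrix trigonometric polynomials $Q_i$ such that, on the unit circle,
$$\operatorname{tr}(Q_iF\Omega F^*)=\beta\,\Omega_{ii}\qquad\text{for all }\Omega\in\mathcal L. \tag{8}$$
The number $J_i(\mathcal P,\mathcal P')=\int\operatorname{tr}(Q_i\,d\mu_r)$ is a linear combination of the entries of finitely many matrices $R_r(\tau)$.

**Algorithm 1** *Coalition Identification* ($j$-th agent)

*Input:* $A$, $m$, $c$, a horizon $T$, and a threshold $\eta>0$.

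1. Run the filter (3), and estimate the required correlations of $r$ by averages over $T$ steps.
2. For each $(m,c)$-structure $\mathcal P$, use these estimates to compute the score $\max|J_i(\mathcal P,\mathcal P')|$ over all $\mathcal P'$ and all $i\notin K(\mathcal P)$. An empty maximum is zero.
3. Return the intersection of the sets $K(\mathcal P)$ whose score is less than $\eta$.

**Theorem VII.1 (Correctness).** *Under the assumptions above, for every $(m,c)$-input $u$ there is $\eta_0>0$ such that, if $\eta<\eta_0$, the algorithm returns $K(u)$ for all sufficiently large $T$.*

*Proof.* The estimated scores converge to the exact ones. Let $\mathcal P^0$ be the true structure. If $\mathcal P$ or $\mathcal P'$ equals $\mathcal P^0$, then (8) gives $J_i=\int\beta\,d(\mu_u)_{ii}$, which is positive exactly when $i\in K(u)$. So $\mathcal P^0$ has score zero. Any $\mathcal P$ that omits a misbehaving agent has a positive score, as is seen by taking $\mathcal P'=\mathcal P^0$. Choose $\eta_0>0$ below all of these finitely many positive scores. ∎

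Like the complete identification procedure of [5], this algorithm enumerates hypotheses. It uses a single trajectory and no additional communication.

## VIII. An example

Join the hubs $1,2,3$ to the leaves $4,5,6,7$, and let $j=7$. Each leaf gives weight $1/4$ to itself and to each hub. Each hub gives weight $1/4$ to itself and to agent $7$, and the weights from the leaves $4,5,6$ to the hubs are
$$\frac18\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}.$$
The graph is $3$-connected, so the bounds of [5] allow one malicious or two faulty agents.

Let the inputs be mutually uncorrelated. Let $R$ be $64$ times the zero-lag correlation matrix of the hub residuals. For $i=4,5,6$, let $\varphi_i$ be the power of $u_i$ filtered by $1/(z-\frac14)$. Then
$$R_{12}=2\varphi_4+2\varphi_5+\varphi_6,\quad R_{13}=2\varphi_4+\varphi_5+2\varphi_6,\quad R_{23}=\varphi_4+2\varphi_5+2\varphi_6 .$$
Hence $5\varphi_4=2R_{12}+2R_{13}-3R_{23}$, and symmetrically for $\varphi_5$ and $\varphi_6$. The power of $u_1$ is $(R_{11}-4\varphi_4-\varphi_5-\varphi_6)/64$, and similarly for the other hubs. Agent $7$ thus identifies any set of persistently exciting uncorrelated faults among the other six agents. The hubs can still imitate the leaves $4,5,6$, but only by colluding.

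## IX. Conclusion

The connectivity needed to identify persistently exciting misbehaving agents depends on how many of them act together. With generic weights, the condition $\kappa(\kappa+1)\ge2mc(c+1)$ is exact for two coalitions, for eight or more, and for agents that do not collude at all. In the last case, the linear bound of [5] is replaced by a square root.

Three questions remain open. For $3\le m\le7$ and $c\ge2$, we do not know whether the additional assumption $\kappa\ge4c$ can be dropped. The threshold is a worst case over graphs, and the exact resilience of a given topology is not determined here. Finally, our identification is asymptotic, and its speed has yet to be quantified.

## References

[1] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[2] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, vol. 4, 1982.

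[3] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[4] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] F. Pasqualetti, A. Bicchi, and F. Bullo, "Consensus computation in unreliable networks: A system theoretic approach," *IEEE Trans. Autom. Control*, vol. 57, 2012; arXiv:1007.2738.

[6] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] H. Sandberg and A. M. H. Teixeira, "From control system security indices to attack identifiability," arXiv:1604.05476.

[8] D. Kahl, A. Weber, and M. Kschischo, "Sparse error localization in complex dynamic networks," arXiv:2006.04694.

[9] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

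[10] O. Balkan, K. Kreutz-Delgado, and S. Makeig, "Localization of more sources than sensors via jointly-sparse Bayesian learning," *IEEE Signal Process. Lett.*, vol. 21, 2014.

[11] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] E. Carlini, M. V. Catalisano, and A. V. Geramita, "Subspace arrangements, configurations of linear spaces and the quadrics containing them," arXiv:0909.3802.

[13] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv:2405.00778.

[14] J. Haslegrave, P. Michaeli, and A. Nixon, "Rigidity of complements of bounded-degree graphs," arXiv:2609.05058.

[15] N. Wiener, "Generalized harmonic analysis," *Acta Math.*, vol. 55, 1930.

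[16] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[17] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[18] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[19] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
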